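# The price of tolerance in reliable agnostic learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reliable learning, agnostic learning, statistical queries, halfspaces

**Abstract.** Kalai, Kanade and Mansour learn halfspace sandwiches with prescribed rates of false positives and false negatives, to within $\epsilon$, in time $n^{O(1/\epsilon^4)}$. We determine how far this exponent can be lowered by statistical query algorithms. Let examples be Gaussian or uniform on the unit ball, let the larger permitted rate be $\tau\le1/10$, and let $n\ge\mathrm{poly}(1/\epsilon)$. Then the optimal exponent of $n$ is
$$\Theta\Big((1+\tau/\epsilon)^2\log\frac1{\tau+\epsilon}\Big),$$
where the running time may carry a factor $2^{\mathrm{poly}(1/\epsilon)}$. For disjunctions of $s$ halfspaces and $n\ge\mathrm{poly}(s/\epsilon)$, we determine the exponent up to factors polynomial in $\log(1/\epsilon)$ and $\log\log s$. In the same dimensions, we prove a statistical query lower bound of $n^{\Omega(\log s/\epsilon^2)}$ for agnostically learning intersections of $s$ halfspaces, provided $\epsilon\le c/\log\log s$. Polynomial regression attains this exponent under the Gaussian.

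## 1. Introduction

A spam filter or a medical test is often given a budget for each kind of mistake, and is asked to be as useful as possible within it. Kalai, Kanade and Mansour [15] formalized this as *tolerant reliable learning*. They showed that, for any budgets $\tau_+,\tau_-$, halfspace sandwiches can be learned to within $\epsilon$ over the unit ball in time $n^{O(1/\epsilon^4)}$.

This bound does not depend on the budgets, but the difficulty of the problem does. Two extremes are understood for statistical query (SQ) algorithms under the Gaussian. With zero budgets the exponent of $n$ is $\Theta(\log(1/\epsilon))$ [11]. With unlimited budgets the problem is agnostic learning, whose exponent is $\Theta(1/\epsilon^2)$ [8]. We study small positive budgets, the case for which tolerance was introduced.

Our results are expressed through
$$K(s,\tau,\epsilon)=\Big(1+\frac\tau\epsilon\Big)^2\ln\frac{s}{\tau+\epsilon},\qquad \Lambda=\ln\ln(16s),$$
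where $s$ is the number of halfspaces in a disjunction. We assume $\tau\le1/10$, $\epsilon\le1/100$ and $n\ge\mathrm{poly}(s/\epsilon)$, with examples that are Gaussian or uniform on the ball. All lower bounds are for SQ algorithms, and running times may carry a factor $2^{\mathrm{poly}(s/\epsilon)}$. We prove the following.

- For halfspace sandwiches the exponent is $\Theta(K(1,\tau,\epsilon))$, where $\tau=\max(\tau_+,\tau_-)$.
- For disjunctions of $s$ halfspaces with false positive budget $\tau$, the exponent is $\Omega(K)$ when $\tau\ge C\Lambda\epsilon$. It always lies between $\Omega(K/\Lambda^2)$ and $O(K\log^2(1/\epsilon))$.
- Agnostically learning disjunctions, or intersections, of $s$ halfspaces requires exponent $\Omega(\log(2s)/\epsilon^2)$ when $\epsilon\le c/\Lambda$. Under the Gaussian this is tight.

### 1.1. Halfspace sandwiches

The first result says that a budget of order $\epsilon$ costs only a constant factor in the exponent. Beyond that point the cost grows quadratically in $\tau/\epsilon$. For example, $\tau=\sqrt\epsilon$ gives exponent $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

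Both bounds come from one quantity. The Gaussian density at the boundary of a halfspace of measure $\tau$ is about $\tau\sqrt{\log(1/\tau)}$. Moments of degree $k$ locate the labels only to within distance about $1/\sqrt k$. The uncertain mass is the product of these two numbers, and it must be below $\epsilon$.

### 1.2. Disjunctions

For $s$ halfspaces we add up $s$ hard instances, each of measure about $\tau/s$. The sum must remain a conditional probability, so each summand has to be concentrated in a far Gaussian tail. Each must also be orthogonal to low-degree polynomials. We obtain both properties by cutting off a sine wave with a band-limited window whose tails decay exponentially over a long range. The bandwidth of the window is the source of the factor $\Lambda$.

We do not know whether the condition involving $\Lambda$, or the factor $\log^2(1/\epsilon)$ in the upper bound, can be removed in general.

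### 1.3. Related work

Learning under a false positive budget is also known as Neyman–Pearson classification [23]. The zero-budget problem is treated for Gaussian halfspaces in [11], and for functions of a few linear forms in [4]. We include that endpoint for completeness; our contribution concerns positive budgets. Huang and Juba [13] give cryptographic hardness for approximate one-sided learning of homogeneous halfspaces. The approximation schemes of [3,7] bound the excess error relative to the total error of the best classifier. In our setting that classifier may abstain, or make false negative errors, on a constant fraction of examples.

For agnostically learning intersections of $s$ halfspaces, the best lower bounds on the exponent that we know of are $\Omega(1/\epsilon^2)$ and $\tilde\Omega(\sqrt{\log s}/\epsilon)$ [8], and $\tilde\Omega(\log s)$ [12]. The last allows larger $s$, relative to $n$, than we do. None gives the product $\log s/\epsilon^2$. The upper bound $O(\log s/\epsilon^4)$ of [18] was recently improved to $\tilde O(\log s/\epsilon^2)$ [20].

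We borrow several techniques. Hiding a moment-matching instance in a random subspace is from [8,10]. Making approximate moment matching exact is in the spirit of [2,12], and periodic labels appear in [9]. The window uses a product of the kind introduced by Ingham [14]. Our algorithm follows the search for influential directions in [5,6,11]. Its analysis uses Cramér's tilting, Esseen's inequality [21], Nazarov's argument for polytopes (see [18]), the Maurey–Pisier argument [22], and the wave equation method of [1].

### 1.4. Organization

Section 2 defines the problems. Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

## 2. Preliminaries

The target is $f(x)=\Pr[y=1\mid x]$, and we write $g=1-f$. A randomized partial classifier $h$ predicts $b\in\{0,1\}$ with probability $h_b(x)$ and otherwise abstains. Following [15],
$$\mathrm{false}_+(h)=\mathbf E[gh_1],\qquad \mathrm{false}_-(h)=\mathbf E[fh_0],\qquad \mathrm{acc}(h)=\mathbf E[fh_1+gh_0].$$
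A *halfspace sandwich* predicts 1 on one halfspace, predicts 0 on a second, and abstains elsewhere. The two halfspaces must be disjoint within the domain. The empty set and the whole space count as halfspaces.

**Tolerant learning of sandwiches.** Given $\tau_+,\tau_-,\epsilon$, output $h$ with $\mathrm{false}_\pm(h)\le\tau_\pm+\epsilon$ such that $\mathrm{acc}(h)\ge\mathrm{acc}(c)-\epsilon$ for every sandwich $c$ with $\mathrm{false}_\pm(c)\le\tau_\pm$. For this problem we set $s=1$ and $\tau=\max(\tau_+,\tau_-)$.

**Tolerant learning of disjunctions.** Given $s,\tau,\epsilon$, output a non-abstaining $h$ with $\mathrm{false}_+(h)\le\tau+\epsilon$ such that $\mathrm{false}_-(h)\le\mathrm{false}_-(c)+\epsilon$ for every disjunction $c$ of $s$ halfspaces with $\mathrm{false}_+(c)\le\tau$. The case $\tau=0$ is positive-reliable learning.

**Agnostic learning.** Output a non-abstaining $h$ whose error $\mathrm{false}_+(h)+\mathrm{false}_-(h)$ is at most $\epsilon$ above the least error in the class.

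Throughout, $0\le\tau\le1/10$, $0<\epsilon\le1/100$ and $n\ge(s/\epsilon)^{C_0}$. The absolute constant $C_0$ is large and is chosen last. In estimates, $c$ and $C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants.

Let $\gamma$ be the standard Gaussian measure, in any dimension. Norms and expectations of functions refer to $\gamma$. For a function $u$, let $\bar u$ be its mean, and let $u^{[k]}$ be the part of its Hermite expansion in degrees $1,\dots,k$. Polynomials $q$ of degree at most $k$ satisfy (see [19])
$$\|q\|_4\le3^{k/2}\|q\|_2,\qquad \mathrm{Var}(q)\le\mathbf E|\nabla q|^2\le k\|q\|_2^2.\tag{1}$$

Let $\varphi$ be the one-dimensional Gaussian density and $\Psi(\theta)=\int_\theta^\infty\varphi$. The ratio $\varphi/\Psi$ is increasing, and lies between $(\theta+1)/3$ and $\theta+1$ for $\theta\ge0$. Hence $\ln(1/\Psi(\theta))\asymp(\theta+1)^2$ for $\theta\ge0$, and
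$$\Psi(\theta-v)\le e^{(T+1)v}\Psi(\theta)\qquad(\theta\le T,\ \ T,v\ge0).\tag{2}$$

### 2.1. Oracles

A *statistical query* [17] is a function $q(x,y)\in[-1,1]$. An oracle of *precision* $\zeta$ returns $\mathbf E[q(x,y)]$ to within $\zeta$. We call a problem *$d$-hard* if every SQ algorithm that succeeds with probability $2/3$ either makes more than $2^{n^{1/4}}$ queries or needs precision smaller than $n^{-d}$.

An SQ algorithm can be run on random examples with overhead polynomial in the number of queries and $1/\zeta$. Running times count operations on real numbers.

### 2.2. The unit ball

Put $R(r)=\gamma(|x|\le r)^{1/n}$. The map $x\mapsto R(|x|)x/|x|$ is invertible almost everywhere and sends $\gamma$ to the uniform distribution on the ball. So learning on the ball is learning under $\gamma$, with halfspaces replaced by *distorted halfspaces*
$$\{x:\lambda(x)\,w\cdot x\ge\theta\},\qquad \lambda(x)=\sqrt n\,R(|x|)/|x|,\quad |w|=1.$$

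**Lemma 1.** *There is a set $B$ with $\gamma(B)\le Ce^{-c\sqrt n}$ for which the following holds. The distorted halfspaces with thresholds $\theta$ and $(1+n^{-1/4})\theta$ both differ from $H=\{w\cdot x\ge\theta\}$ in measure $O(n^{-1/4})$. If $\theta\ge0$, the second is contained in $H\cup B$.*

**Proof.** Let $t=n^{-1/4}$ and $B=\{|\lambda-1|>t\}$. The bound on $\gamma(B)$ follows from concentration of $|x|$ and from $\Pr[R(|x|)\le1-t/4]\le e^{-nt/4}$. Outside $B$, disagreement with $H$ requires $|w\cdot x-\theta|\le Ct|\theta|$. This has probability $O(t)$ uniformly in $\theta$. The containment holds because $\lambda\le1+t$ outside $B$. □

## 3. Hardness of reliable learning with tolerance

This section is devoted to the following theorem.

**Theorem 1.** *Let examples be Gaussian or uniform on the ball, with $\tau\le1/10$, $\epsilon\le1/100$ and $n\ge(s/\epsilon)^{C_0}$.*

*(a) Tolerant learning of sandwiches is $\Omega(K(1,\tau,\epsilon))$-hard for every pair $\tau_+,\tau_-$ with maximum $\tau$.*

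*(b) Tolerant learning of disjunctions is $\Omega(\ln\frac s{\tau+\epsilon})$-hard. If $\tau\ge C_0\Lambda\epsilon$, it is $\Omega(K(s,\tau,\epsilon))$-hard.*

*(c) If $\epsilon\le1/(C_0\Lambda)$, agnostic learning of disjunctions, or of intersections, of $s$ halfspaces is $\Omega(\ln(2s)/\epsilon^2)$-hard.*

We begin with a standard lemma: a target with no low-degree part can be hidden in a random subspace.

**Lemma 2.** *Let $n$ be large, $s,k\le n^{1/10}$ and $\zeta=n^{-(k+1)/20}$. Let $g:\mathbb R^s\to[0,1]$ satisfy $g^{[k]}=0$. For each $s\times n$ matrix $A$ with orthonormal rows, let $g_A:\mathbb R^n\to[0,1]$ equal $g(Ax)$ outside $B$. Consider an algorithm making at most $2^{n^{1/4}}$ queries of precision $\zeta$. For some $A$ and some valid oracle for the target $1-g_A$, with probability at least $9/10$ its output satisfies*
$$|\mathbf E[(g_A-\bar g)h_b]|\le\zeta\qquad(b=0,1).\tag{3}$$

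**Proof.** Draw $M=\lceil2^{n^{1/3}}\rceil$ such matrices independently and uniformly. For two of them, an entry of $A'A^{\mathsf T}$ exceeds $n^{-3/10}$ in absolute value with probability at most $2e^{-n^{2/5}/2}$. We can therefore fix a family in which all these products have operator norm at most $sn^{-3/10}\le n^{-1/5}$.

Put $u_A(x)=g(Ax)-\bar g$. If $T_j$ is the $j$th normalized Hermite tensor of $g$, then for distinct members of the family
$$|\langle u_A,u_{A'}\rangle|=\Big|\sum_{j>k}\langle T_j,(A'A^{\mathsf T})^{\otimes j}T_j\rangle\Big|\le n^{-(k+1)/5}=\zeta^4.$$
Suppose $\|q\|_2\le2$ and $|\langle q,u_A\rangle|\ge\zeta/2$ for $N$ of the matrices. Cauchy–Schwarz, applied to a signed sum of these $u_A$, gives $(N\zeta/2)^2\le4(N+N^2\zeta^4)$. Hence $N\le32/\zeta^2$.

Fix the algorithm's coins, and answer its queries as if $y$ were independent of $x$ with $\Pr[y=0]=\bar g$. Apply the last bound to $q(\cdot,0)-q(\cdot,1)$ for every query $q$, and to the resulting $h_0,h_1$. This excludes at most $32(2^{n^{1/4}}+2)/\zeta^2\le M/10$ matrices. For every other matrix all answers are valid and (3) holds, since $2\gamma(B)\le\zeta/2$. Averaging over the coins gives the required $A$. Its oracle returns the above answer whenever that answer is valid, and the exact value otherwise. □

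The next lemma removes a small low-degree part by a bounded perturbation.

**Lemma 3.** *Suppose $\mathbf E[q^2\mathbf 1_S]\ge\|q\|_2^2/4$ for all polynomials $q$ of degree at most $k$. Then for each such polynomial $p$ there is a function $r$, supported on $S$, whose projection onto degrees $0,\dots,k$ is $p$ and which satisfies $\|r\|_\infty\le8\cdot3^k\|p\|_2$.*

**Proof.** If $\|q\|_2=1$, Hölder's inequality and (1) give
$$\tfrac14\le\mathbf E[q^2\mathbf 1_S]\le\|q\mathbf 1_S\|_1^{2/3}\,9^{k/3}.$$
Thus $\|q\|_2\le8\cdot3^k\|q\mathbf 1_S\|_1$. The functional $q\mapsto\langle p,q\rangle$ therefore has norm at most $8\cdot3^k\|p\|_2$ on a subspace of $L^1(S)$. By Hahn–Banach it is represented by a suitable $r\in L^\infty(S)$. □

In both constructions below, the disjunction is
$$U_a=\{x\in\mathbb R^s:\max_ix_i\ge\theta\},$$
with $\theta$ chosen so that $\gamma(U_a)=a\in(0,1/2]$. Write $\alpha=\Psi(\theta)$. From $(1-\alpha)^s=1-a$ we get
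$$\theta\ge0,\qquad a\le s\alpha\le2a\ln2<1,\qquad(\theta+1)^2\asymp\ln(1/\alpha)\asymp\ln(s/a).\tag{4}$$

### 3.1. Small tolerance

When $\tau=O(\epsilon)$ it suffices to hide a disjunction that makes no false positive errors.

**Lemma 4.** *For $k=\lfloor\ln(1/\alpha)/40\rfloor$ there is $g:\mathbb R^s\to[0,1]$ that vanishes on $U_a$ and has $g^{[k]}=0$ and $\bar g=(1-a)/2$.*

**Proof.** Let $S$ be the complement of $U_a$. If $k=0$, take $g=\mathbf 1_S/2$. Assume $k\ge1$.

Hölder's inequality and (1) show that the univariate function $\mathbf 1[x\ge\theta]$, and hence $\mathbf 1[x<\theta]$, has squared norm at most $w=9^k\alpha^{3/2}$ in degrees $1,\dots,2k$. Also $sw\le9^k\sqrt\alpha\le9^ke^{-20k}$. Since $\mathbf 1_S$ is a product over coordinates,
$$\delta^2:=\|\mathbf 1_S^{[2k]}\|_2^2\le(1+w)^s-1\le2\cdot9^ke^{-20k}.$$
In particular $3^k\delta\le1/8$. For $q$ of degree at most $k$,
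$$\mathbf E[q^2\mathbf 1_S]\ge\gamma(S)\|q\|_2^2-\delta\|q\|_4^2\ge\|q\|_2^2/4.$$
Lemma 3 with $p=\mathbf 1_S^{[k]}$ gives $r$ with $\|r\|_\infty\le1$. Take $g=(\mathbf 1_S-r)/2$. □

### 3.2. Large tolerance

We first construct the window.

**Lemma 5.** *Let $\theta\ge0$ satisfy $\Psi(\theta)\le1/s$. There is an entire function $b$, nondecreasing and $[0,1]$-valued on $\mathbb R$, such that*
$$b(\theta)\ge0.9,\qquad \mathbf E[b]\le C/s,\qquad |b(x+iv)|\le e^{\sigma|v|},$$
*where $\sigma\le C\Lambda(\theta+1)$. For $s=1$ one may take $b=1$.*

**Proof.** Let $s\ge2$ and $J=\lceil\ln s\rceil$. Let $Y$ have density proportional to
$$P(y)=\prod_{j=1}^J\Big(\frac{\sin(ey/j)}{ey/j}\Big)^2.$$
Since $(\sin t/t)^2\ge1-t^2/3$, we have $P\ge1/2$ on $[-1/3,1/3]$, so $\int P\ge1/3$. For $|y|\ge1$, the first $j_0=\min(\lfloor|y|\rfloor,J)$ factors give $P(y)\le y^{-2}e^{-2j_0}$. Consequently
$$\Pr[|Y|\ge10]\le0.1,\qquad \Pr[|Y|\ge y]\le Ce^{-2\min(y,J)}.$$

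Define $\theta_s\in[0,\theta]$ by $\Psi(\theta_s)=1/s$. Put $L=\theta_s+1$ and
$$b(x)=\Pr[Y\le L(x-\theta_s)+10].$$
Then $b(\theta)\ge0.9$. By (2),
$$\mathbf E[b]\le\mathbf E\,\Psi\Big(\theta_s-\frac{10+|Y|}L\Big)\le\frac1s\mathbf E\big[e^{10+|Y|};\,|Y|\le J\big]+\Pr[|Y|>J]\le\frac Cs.$$

Finally, $b'$ is a probability density whose Fourier transform is supported on $[-\sigma,\sigma]$, where $\sigma=2eL\sum_{j\le J}1/j\le C\Lambda(\theta+1)$. Fourier inversion extends it to an entire function with $|b'(x+iv)|\le(\sigma/\pi)e^{\sigma|v|}$. Integrating along a vertical segment gives the bound on $b$. □

Multiplying the window by a sine wave gives the hard instance for one coordinate.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $\theta,b$ be as in Lemma 5, and let $\omega\ge C_1\Lambda(\theta+1)$. There is $r$ with $\|r\|_\infty\le\varphi(\theta)/(100\omega)$ such that*
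$$\psi(x)=b(x)\sin(\omega(x-\theta))-r(x)$$
*is orthogonal to all polynomials of degree at most $k=\lfloor\omega^2/100\rfloor$, and*
$$\|\psi\|_\infty\le2,\qquad\|\psi\|_1\le C/s,\qquad\mathbf E[\psi\,\mathbf 1_{x\ge\theta}]\ge\frac{\varphi(\theta)}{2\omega}.$$

**Proof.** Choose $C_1$ so that $\omega\ge10\sigma$ and $\omega\ge10(\theta+3)$. Let $q$ have degree at most $k$ and norm 1. Shifting the line of integration by $i\omega$ gives
$$\mathbf E[b(x)e^{i\omega x}q(x)]=e^{-\omega^2/2}\,\mathbf E[b(x+i\omega)q(x+i\omega)].$$
By Taylor's formula and (1), $\|q(\cdot+i\omega)\|_2\le\sum_j(\omega\sqrt k)^j/j!=e^{\omega\sqrt k}$. The displayed quantity thus has modulus at most
$$\exp\big(-\omega^2/2+\sigma\omega+\omega\sqrt k\big)\le e^{-0.3\omega^2}.$$
So the projection of $b(x)\sin(\omega(x-\theta))$ onto degrees $0,\dots,k$ has norm at most $e^{-0.3\omega^2}$. Lemma 3, with $S=\mathbb R$, supplies $r$ with the same projection and
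$$\|r\|_\infty\le8\cdot3^ke^{-0.3\omega^2}\le\varphi(\theta)/(100\omega).$$
The last inequality uses $\omega\ge30$ and $\theta\le\omega/10$. Its right side is at most $\Psi(\theta)\le1/s$, which gives both norm bounds on $\psi$.

For the correlation, two integrations by parts give
$$\int_0^\infty\sin(\omega u)\varphi(\theta+u)\,du\ge\frac{\varphi(\theta)}\omega-\frac1{\omega^2}\int_\theta^\infty|\varphi''|\ge\frac{0.9\,\varphi(\theta)}\omega,$$
because $\int_\theta^\infty|\varphi''|\le(\theta+3)\varphi(\theta)$. The function $(1-b)\varphi$ is nonnegative and nonincreasing on $[\theta,\infty)$. By the second mean value theorem, inserting $b$ changes the integral by at most $2(1-b(\theta))\varphi(\theta)/\omega\le0.2\varphi(\theta)/\omega$. Subtracting $r$ costs at most $0.01\varphi(\theta)/\omega$. □

We now combine the coordinates, keeping both boundedness and orthogonality.

**Lemma 7.** *There is an absolute constant $C_2$ such that the following holds whenever $C_2\Lambda\epsilon\le a\le1/2$. For some $k\asymp(a/\epsilon)^2\ln(s/a)$ there is $G:\mathbb R^s\to[-1,1]$, orthogonal to all polynomials of degree at most $k$, with*
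$$\mathbf E[G\mathbf 1_{U_a}]=10\epsilon.$$
*If $s=1$ and $t_0\le-1/2$ is given, we can also ensure $\mathbf E[G\mathbf 1_{x\le t_0}]\le\epsilon$.*

**Proof.** Take $\psi$ from Lemma 6, with $\omega$ to be chosen. Multiply it by a small absolute constant to obtain $\psi_0$ with $|\psi_0|\le1$ and $\|\psi_0\|_1\le1/(4s)$. Define
$$G_0(x)=\sum_{i=1}^s\psi_0(x_i)\prod_{j<i}\big(1-|\psi_0(x_j)|\big).$$
The absolute values of the summands add up to $1-\prod_j(1-|\psi_0(x_j)|)\le1$. Integrating first in $x_i$ shows that the $i$th summand is orthogonal to polynomials of degree at most $k=\lfloor\omega^2/100\rfloor$.

In particular $\mathbf E[G_0]=0$, so we may compute the correlation on the complement of $U_a$, which is a product set. This gives
$$\mathbf E[G_0\mathbf 1_{U_a}]=\mathbf E[\psi_0\mathbf 1_{x\ge\theta}]\sum_{i=1}^s\Big(\mathbf E\big[(1-|\psi_0|)\mathbf 1_{x<\theta}\big]\Big)^{i-1}(1-\alpha)^{s-i}.$$
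The inner expectation is at least $(1-\alpha)(1-\frac1{2s})$, so every term of the sum is at least $1/4$. By (4),
$$\mathbf E[G_0\mathbf 1_{U_a}]\ge c\,s\varphi(\theta)/\omega\ge c'a(\theta+1)/\omega.$$

Set $\omega_0=c'a(\theta+1)/(20\epsilon)$. For $C_2$ large, every $\omega\in[\omega_0,2\omega_0]$ is allowed in Lemma 6 and gives correlation at least $10\epsilon$. Scale $G_0$ down to obtain $G$ with correlation exactly $10\epsilon$. The order of $k$ follows from (4).

For the last claim take $b=1$, and choose $\omega\in[\omega_0,2\omega_0]$ with $\omega(\theta-t_0)\in2\pi\mathbb Z$. This is possible because $\omega_0\ge30$. Then
$$\int_{-\infty}^{t_0}\sin(\omega(x-\theta))\varphi(x)\,dx=-\int_0^\infty\sin(\omega v)\varphi(t_0-v)\,dv\le0,$$
since $\varphi(t_0-v)$ decreases in $v$. Here $G=\mu\psi$ for a positive $\mu$ with $\mu\varphi(\theta)/(2\omega)\le10\epsilon$. So $r$ contributes at most $\mu\|r\|_\infty\le\epsilon$. □

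**Proof of Theorem 1.** We apply Lemma 2 to the functions constructed above. The assumption on $n$ ensures $s,k\le n^{1/10}$ and $\zeta\le\epsilon/10$. It suffices to exhibit a classifier in the class that obeys the budgets and beats, by at least $5\epsilon$, every admissible $h$ satisfying (3). We first work under the Gaussian and suppress the matrix $A$.

*The logarithmic bound.* Use Lemma 4 with $a=4\tau+10\epsilon\le1/2$. Predicting 1 on $U_a$ makes no false positive errors and is correct on mass $a$. Since $1/4\le\bar g\le1/2$, (3) gives
$$\mathbf E[fh_1]\le3\,\mathrm{false}_+(h)+4\zeta,\qquad\mathbf E[gh_0]\le\mathrm{false}_-(h)+2\zeta.$$
For sandwiches, an admissible $h$ therefore has accuracy at most $4\tau+5\epsilon$, while predicting 1 on $U_a$ and abstaining elsewhere achieves $a$. For disjunctions, it has $\mathbf E[fh_1]\le3\tau+4\epsilon$, and $\mathrm{false}_-(h)=\mathbf E[f]-\mathbf E[fh_1]$. Both gaps are at least $5\epsilon$. As $k+1=\Omega(\ln\frac s{\tau+\epsilon})$, this proves the first claim of (b), and also (a) when $\tau=O(\epsilon)$.

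*The quadratic bound.* Suppose $\tau\ge C_2\Lambda\epsilon$. Use Lemma 7 with $a=2\tau+10\epsilon$, and put $g=(1-G)/2$. Then $k\asymp K(s,\tau,\epsilon)$ and
$$\mathbf E[g\mathbf 1_{U_a}]=\tau,\qquad\mathbf E[f\mathbf 1_{U_a}]=\tau+10\epsilon.$$
Now $\bar g=1/2$, so (3) gives
$$\mathbf E[fh_1]\le\mathrm{false}_+(h)+2\zeta,\qquad\mathbf E[gh_0]\le\mathrm{false}_-(h)+2\zeta.\tag{5}$$
The first inequality completes (b).

For (a), assume by symmetry that $\tau_+=\tau$. If $\tau_-\le\epsilon$, let the sandwich never predict 0. Otherwise let it predict 0 on the halfspace $\{x\le t_0\}$ of measure $2\tau_--\epsilon$. By the last claim of Lemma 7, its false negative rate is at most $\tau_-$ and its correct negative predictions have mass at least $\tau_--\epsilon$. In both cases its accuracy is at least $\tau_++\tau_-+9\epsilon$. By (5), an admissible $h$ has accuracy at most $\tau_++\tau_-+3\epsilon$.

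*Agnostic learning.* Use Lemma 7 with $a=1/2$ and $g=(1-G)/2$. The disjunction $U_a$ has error $1/2-10\epsilon$, while (3) forces error at least $1/2-2\zeta$. Exchanging the labels gives the statement for intersections.

*The ball.* Every halfspace used above has the form $\{w\cdot x\ge\theta\}$ with $\theta\ge0$. Replace it by the second distorted halfspace of Lemma 1. On its intersection with $B$, change the target to agree with the prediction made there, as Lemma 2 permits. The constrained error rates do not increase. The objective worsens by $O(sn^{-1/4})\le\epsilon$, so the gaps still exceed $\epsilon$. □

## 4. Matching algorithms

We now show that the exponents of Theorem 1 are attained: up to a constant factor for sandwiches, and nearly so for disjunctions.

**Theorem 2.** *In the setting of Theorem 1, algorithm* CELL-LEARNER *(Fig. 1) solves the tolerant learning problem in time $n^{O(d)}2^{\mathrm{poly}(s/\epsilon)}$, using statistical queries of precision $n^{-O(d)}(\epsilon/s)^{O(s)}$, where*

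*(a) $d=K(1,\tau,\epsilon)$ for sandwiches;*

*(b) $d=K(s,0,\epsilon)$ for disjunctions with $\tau=0$;*

*(c) $d=\min\{K(s,\tau,\epsilon)\ln^2(1/\epsilon),\ \ln(2s)/\epsilon^2\}$ for disjunctions in general.*

In case (a), the algorithm makes fewer than $2^{n^{1/4}}$ queries when $C_0$ is large, and its precision is $n^{-O(K)}$. It therefore matches Theorem 1(a) throughout the stated range of $n$. One of the lemmas also gives a bound matching Theorem 1(c).

**Corollary 1.** *Under the Gaussian, intersections of $s$ halfspaces are agnostically learnable in time $n^{O(\ln(2s)/\epsilon^2)}$. The problem is $\Omega(\ln(2s)/\epsilon^2)$-hard when $\epsilon\le1/(C_0\Lambda)$ and $n\ge(s/\epsilon)^{C_0}$.*

### 4.1. Error rates from low moments

In this subsection $g$ is any $[0,1]$-valued function on a Gaussian space, $k\ge1$, and $\delta=\|g^{[k]}\|_2$. We compare $\mathbf E[g\mathbf 1_U]$ with $\bar g\,\gamma(U)$. To exploit a small budget we need an error proportional to this product, since either factor may be the small one.

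**Lemma 8.** *For every halfspace $H$ and every $T\ge1$,*
$$|\mathbf E[(g-\bar g)\mathbf 1_H]|\le\frac{CT}{\sqrt k}\big(\bar g\,\gamma(H)+e^{-T^2/2}\big)+C\big(k^{1/4}\sqrt\delta+e^{-k/32}\big).$$

**Proof.** Averaging $g$ over the directions orthogonal to the normal of $H$ does not increase $\delta$. So assume $H=[\theta,\infty)\subset\mathbb R$. For all real $\theta$ we have $\varphi(\theta)\le(T+1)\Psi(\theta)+\varphi(T)$. It is thus enough to prove the inequality with first term $C\bar g\varphi(\theta)/\sqrt k$. That statement is unchanged by complementation and reflection, so assume $\theta\ge0$.

Put $\omega=\sqrt k/4$. If $\theta>\omega$, the left side is at most $\Psi(\theta)\le e^{-k/32}$. Otherwise consider the tilted measure $d\nu(u)=g(\theta+u)\varphi(u)\,du$, of total mass $m\le1$. Let $g_j$ be the normalized Hermite coefficients of $g$. The generating function of the Hermite polynomials gives
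$$\hat\nu(\xi)=e^{-\xi^2/2}\sum_{j\ge0}g_j\frac{(\theta+i\xi)^j}{\sqrt{j!}}.$$
For $|\xi|\le\omega$ we have $|\theta+i\xi|^2\le k/8$. Apply Cauchy–Schwarz separately to $1\le j\le k$ and to $j>k$ to get
$$|\hat\nu(\xi)-\bar ge^{-\xi^2/2}|\le\rho:=\delta e^{\theta^2/2}+2^{-k/2}.$$
In particular $|m-\bar g|\le\rho$. Since also $\int|u|\,d\nu\le1$,
$$|\hat\nu(\xi)-me^{-\xi^2/2}|\le2\min(\rho,|\xi|)\le2\sqrt{\rho|\xi|}.$$

Esseen's smoothing inequality [21, Ch. V], for two measures of mass $m$ of which one is $m\gamma$, gives for every interval $I$
$$|\nu(I)-m\gamma(I)|\le C\int_{-\omega}^\omega\frac{|\hat\nu(\xi)-me^{-\xi^2/2}|}{|\xi|}\,d\xi+\frac{Cm}\omega\le C\Big(\sqrt{\rho\omega}+\frac m\omega\Big).$$
Now $\mathbf E[g\mathbf 1_H]=e^{-\theta^2/2}\int_0^\infty e^{-\theta u}\,d\nu(u)$, and $e^{-\theta u}\mathbf 1_{u\ge0}$ is an average of indicators of intervals. Hence
$$|\mathbf E[g\mathbf 1_H]-m\Psi(\theta)|\le Ce^{-\theta^2/2}\big(\sqrt{\rho\omega}+m/\omega\big).$$
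Replace $m$ by $\bar g$ and use $e^{-\theta^2/2}\rho\le\delta+2^{-k/2}$ to conclude. □

For the next three lemmas, write a union of $s$ halfspaces as $U=\{F\ge0\}$, where $F(x)=\max_i(w_i\cdot x-\theta_i)$ and $|w_i|=1$. The function $F$ is 1-Lipschitz. Put $U^t=\{F\ge-t\}$. Empty halfspaces can be dropped, and the lemmas are trivial if $U$ is empty or the whole space.

**Lemma 9.** *For $T\ge1$ and $0<\Delta\le1/T$,*
$$\gamma(U^\Delta)-\gamma(U)\le C\Delta T\big(\gamma(U)+se^{-T^2/2}\big).$$
*Consequently $\gamma(|F|<r)\le Cr\sqrt{\ln(2s)}$ for every $r>0$.*

**Proof.** Let $R_i$ be the set on which $i$ is the first index attaining the maximum. It is closed under adding positive multiples of $w_i$. The part of $U^\Delta\setminus U$ in $R_i$ lies in the slab $\theta_i-\Delta\le w_i\cdot x<\theta_i$.

If $\theta_i>T$, this slab has measure at most $e\Delta\varphi(T)$. If $\theta_i\le T$, consider a line parallel to $w_i$ that meets this part. Its ray $w_i\cdot x\ge\theta_i$ lies in $R_i\cap U$. By (2), the part has measure at most $(e^{(T+1)\Delta}-1)\gamma(R_i\cap U)$. Sum over $i$.

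For the consequence, take $T=\sqrt{2\ln(2s)}$ and cut $[-r,r]$ into intervals of length at most $1/T$. □

**Lemma 10.** *For $T\ge1$ and $0<\Delta\le1/T$,*
$$|\mathbf E[(g-\bar g)\mathbf 1_U]|\le C\Delta T\big(\bar g\,\gamma(U)+se^{-T^2/2}\big)+\delta+2e^{-\Delta\sqrt k/2}.$$

**Proof.** Let $x,z$ be independent Gaussians and $x_v=x\cos v+z\sin v$. Let $t=(\Delta/\sqrt k)^{1/2}\le1$. The derivative $\dot x_v$ is a standard Gaussian independent of $x_v$. Jensen's inequality, applied to $F(x_t)-F(x)=\int_0^t\nabla F(x_v)\cdot\dot x_v\,dv$, gives
$$\mathbf E\,e^{\mu(F(x_t)-F(x))}\le e^{\mu^2t^2/2}\qquad(\mu\in\mathbb R).$$
So each of the events $\pm(F(x_t)-F(x))\ge\Delta$ has probability at most $\kappa=e^{-\Delta\sqrt k/2}$. Therefore
$$\mathbf E[g(x)\mathbf 1_{U^{-\Delta}}(x_t)]-\kappa\le\mathbf E[g\mathbf 1_U]\le\mathbf E[g(x)\mathbf 1_{U^\Delta}(x_t)]+\kappa.$$
For any set $S$, the Hermite expansion shows that $\mathbf E[g(x)\mathbf 1_S(x_t)]$ is within $\delta+\cos^kt\le\delta+\kappa$ of $\bar g\,\gamma(S)$. Apply Lemma 9 to $U$ and to $U^{-\Delta}$. □

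When the budget is large an additive estimate is enough, and it can be proved without logarithmic loss.

**Lemma 11.** *There is a polynomial $p$ of degree at most $k$ with $\|p\|_2\le1$ and $\|p-\mathbf 1_U\|_1\le C\sqrt{\ln(2s)/k}$. In particular,*
$$|\mathbf E[(g-\bar g)\mathbf 1_U]|\le C\sqrt{\ln(2s)/k}+\delta.$$

**Proof.** Let $\mathcal L=-\nabla^2+x\cdot\nabla$, which multiplies Hermite terms of degree $j$ by $j$. The operator $W_r=\cos(r\sqrt{\mathcal L})$ fixes constants and is a contraction on $L^2$. It also has finite propagation speed: $W_ru$ is supported within Euclidean distance $|r|$ of the support of $u$ [1,24].

Let $r>0$ and $N_r=\{|F|<r\}$. Applying finite propagation to $\mathbf 1_U$ and to $1-\mathbf 1_U$ shows that $W_r\mathbf 1_U=\mathbf 1_U$ almost everywhere outside $N_r$. On $N_r$, it shows that $W_r\mathbf 1_U=W_r\mathbf 1_{U\cap N_{2r}}$. By Cauchy–Schwarz and Lemma 9,
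$$\|W_r\mathbf 1_U-\mathbf 1_U\|_1\le\gamma(N_r)^{1/2}\cdot2\gamma(N_{2r})^{1/2}\le Cr\sqrt{\ln(2s)}.$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\chi(0)=1$. Write $\chi(v)=\int\rho(t)\cos(tv)\,dt$, where $\rho$ is a Schwartz function of integral 1. Then
$$p=\chi\big(\sqrt{\mathcal L/k}\big)\mathbf 1_U=\int\rho(t)\,W_{|t|/\sqrt k}\mathbf 1_U\,dt$$
has degree at most $k$ and norm at most 1. Integrating the previous bound against $|\rho|$ gives the approximation. The last claim follows from $|g-\bar g|\le1$ and $|\langle g-\bar g,p\rangle|\le\delta$. □

If every concept has a degree-$k$ approximation with $L^1$ error $\epsilon$, then $L^1$ polynomial regression learns agnostically to within $O(\epsilon)$ in time $\mathrm{poly}(n^k,1/\epsilon)$ [16]. Lemma 11 and Theorem 1(c) therefore prove Corollary 1.

### 4.2. The algorithm

The algorithm searches for a partition into cells on which the labels have almost no low-degree dependence on the relevant directions. It then chooses the best prediction for each cell.

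---

**Algorithm:** CELL-LEARNER

**inputs:** degree $k$, accuracy $\beta$, the budgets, $s$, $\epsilon$

Explore a tree of depth $\lceil\beta^{-2}\rceil$ whose nodes are subspaces of dimension at most $2s$. The root is $\{0\}$. At a node $V$:

1. Choose an orthonormal basis of $V$. Cut each coordinate into $m=\lceil\beta^{-4}\rceil$ intervals of equal Gaussian measure. This partitions $\mathbb R^n$ into cells $Q$ of equal measure.
2. Let $g_Q(z)=\Pr[y=0\mid x\in Q,\ x_{V^\perp}=z]$. Estimate $\bar g_Q$ to within $\beta$. Find $p_Q$, with Hermite terms of degrees $1,\dots,k$, such that $\|p_Q-g_Q^{[k]}\|_2\le\beta$.
3. By linear programming, optimize the estimated objective over randomized classifiers that are constant on cells, allowing each estimated rate to exceed its budget by $\epsilon/2$. Record the result.
4. Let $M$ be the average over cells of $\mathbf E[\nabla p_Q\nabla p_Q^{\mathsf T}]$. Let $W\subseteq V^\perp$ be spanned by its eigenvectors with eigenvalue above $\beta^2$.
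5. For each $2s$-tuple from a $\beta$-net of the unit ball of $V+W$, make its span a child of $V$.

**output** the recorded classifier with the best estimated objective.

---

**Fig. 1.** Algorithm CELL-LEARNER. The objective is accuracy for sandwiches and the false negative rate for disjunctions.

We may assume $\beta\le1/2$, so that $\|p_Q\|_2\le1$. By (1), $\operatorname{tr}M\le k$ and $\dim W\le k/\beta^2$. The tree therefore has $2^{\mathrm{poly}(sk/\beta)}$ nodes.

Step 2 estimates at most $(n+1)^k$ Hermite coefficients per cell, each to within $\beta'=\beta(n+1)^{-k/2}$. Truncating a normalized Hermite polynomial at $\pm2/\beta'$ changes its coefficient by at most $\beta'/2$. So bounded queries of precision $\beta'^2m^{-2s}/4$ suffice.

**Lemma 12.** *Let $H_1,\dots,H_{2s}$ be halfspaces. There are a node $V$, a subspace $N\subseteq V^\perp$ and sets $H_i'$ with the following properties.*

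*(i) $\gamma(H_i\triangle H_i')\le C(s\beta^2)^{1/3}$.*

*(ii) Within each cell, $H_i'$ is a halfspace depending only on $x_N$.*

*(iii) The average over cells of $\delta_Q=\|\mathbf E[g_Q\mid x_N]^{[k]}\|_2$ is at most $3\sqrt s\,\beta$.*

**Proof.** Ignoring trivial halfspaces, write $H_i=\{w_i\cdot x\ge\theta_i\}$ with $|w_i|=1$. Consider the potential $\sum_i\operatorname{dist}(w_i,V)^2\le2s$. Suppose $\sum_i|P_Ww_i|^2>4s\beta^2$, where $P$ denotes orthogonal projection. Pass to the child spanned by the net points nearest to the vectors $P_{V+W}w_i$. The potential falls by more than $2s\beta^2$. Hence some node of the tree has
$$\sum_i|P_Ww_i|^2\le4s\beta^2.$$

At this node, let $w_i'$ be the component of $w_i$ orthogonal to $V+W$, and let $N$ be the span of these components. With $z_Q=\mathbf E[x_V\mid Q]$, define $H_i'$ on $Q$ by $w_i\cdot z_Q+w_i'\cdot x\ge\theta_i$. This gives (ii).

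Rounding one Gaussian coordinate to the mean of its interval has mean squared error $O(m^{-1/2})$. Indeed, clipping it at $\pm\sqrt{\ln m}$ costs $O(m^{-1/2})$ in mean square, and the clipped value varies by at most $\sqrt{2\pi/m}$ on each interval. The rounding errors of different coordinates are independent and centered. So the expressions defining $H_i$ and $H_i'$ differ by $O(s\beta^2)$ in mean square. The two sets disagree with probability at most $t+O(s\beta^2/t^2)$ for every $t>0$, which gives (i).

By (1) and Jensen's inequality,
$$\|\mathbf E[p_Q\mid x_N]\|_2^2\le\mathbf E|P_N\nabla p_Q|^2.$$
The average of the right side is at most $2s\beta^2$, because $N\perp W$ and $\dim N\le2s$. Conditioning on $x_N$ preserves Hermite degree and contracts $L^2$, so $\delta_Q\le\beta+\|\mathbf E[p_Q\mid x_N]\|_2$. This gives (iii). □

**Proof of Theorem 2.** Take $k=\lceil Cd\rceil$ with $C$ large, and then $\beta=(\epsilon/s)^{C'}$ with $C'$ large. The bounds on time and precision follow from the discussion after Fig. 1.

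Fix an optimal classifier from the class and apply Lemma 12 to its halfspaces. On the ball, first replace them by ordinary halfspaces using Lemma 1. By the choice of $\beta$ and $C_0$, each original halfspace differs from its $H_i'$ in measure at most $\epsilon/(100s)$. By Jensen's inequality, the terms involving $\delta_Q$ in Lemmas 8, 10 and 11 also average to at most $\epsilon/(100s)$.

Let $S$ be the region where the optimal classifier predicts 1, and let $S'$ be the corresponding union of sets $H_i'$. Let $\tilde g$ equal $\bar g_Q$ on each cell $Q$. Put
$$\tau'=\tau+\epsilon,\qquad X=\mathbf E[g\mathbf 1_{S'}]\le\tau',\qquad Y=\mathbf E[\tilde g\mathbf 1_{S'}].$$
We claim that $|X-Y|\le\epsilon/10$.

In case (a), apply Lemma 8 to $\mathbf E[g_Q\mid x_N]$ in each cell, with $T=\sqrt{2\ln(1/\tau')}$, and average. Since $d=(\tau'/\epsilon)^2\ln(1/\tau')\ge\ln(1/\epsilon)$, the choice of $k$ gives
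$$|X-Y|\le\frac\epsilon{100\tau'}(Y+\tau')+\frac\epsilon{50}.\tag{6}$$
As $\epsilon\le\tau'$, this implies first $Y\le2\tau'$ and then $|X-Y|\le\epsilon/20$.

In case (b), apply the same argument to each $H_i'$ separately, with $\epsilon/s$ in place of both $\epsilon$ and $\tau'$. Since $\mathbf E[g\mathbf 1_{H_i'}]\le\epsilon/(100s)$, we get $\mathbf E[\tilde g\mathbf 1_{H_i'}]\le0.06\epsilon/s$. Summing shows $X,Y\le0.06\epsilon$.

In case (c), suppose first that $d=K\ln^2(1/\epsilon)$. Use Lemma 10 with $T=\sqrt{2\ln(s/\tau')}$ and $\Delta=c\epsilon/(\tau'T)$ for a small constant $c$. Then $\Delta\sqrt k$ is a large multiple of $\ln(1/\epsilon)$, and (6) holds again. If instead $d=\ln(2s)/\epsilon^2$, the claim follows directly from Lemma 11.

Thus $|\mathbf E[(g-\tilde g)\mathbf 1_S]|\le\epsilon/8$ in every case. For sandwiches, the same argument with $f$ in place of $g$ applies to the region where the optimal classifier predicts 0.

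On each cell, let $h_b$ be the conditional probability that the optimal classifier predicts $b$. Then $\mathbf E[gh_1]=\mathbf E[\tilde g\mathbf 1_S]$ and $\mathbf E[h_1]=\gamma(S)$, and similarly for $h_0$. So the error rates of $h$ are within $\epsilon/8$ of those of the optimal classifier, and its objective is within $\epsilon/4$.

All estimates in step 3 are accurate to within $\beta$, so $h$ is feasible there. The output therefore exceeds each budget by at most $\epsilon/2+\beta\le\epsilon$, and its objective is at most $\epsilon/4+2\beta\le\epsilon$ worse than the optimum. □
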